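# Sharp bounds in the duality between polyhedral approximation and optimal quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the least $L_2$ error in approximating a convex function on a convex body of $\mathbb R^d$ by a maximum of $n$ affine functions. Let $e_{n,p}$ be the $n$-point quantization error, in $W_p$, of the Monge–Ampère measure of its conjugate. Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet proved that $c\,e_{n,2}^3\le P_n\le C\,e_{n,1}^{1/2}$. We determine the optimal form of both inequalities, up to constants, jointly in the error and the budget. The exponent $1/2$ improves to $(d+1)/(2d)$, which is optimal, and both sides gain terms depending on $n$. We also find the optimal bounds when one problem receives $m\le n$ extra pieces or atoms. As a consequence, the classical rates $n^{-2/d}$ and $n^{-1/d}$ follow from each other.

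## I. Introduction

### A. Motivation

Max-plus methods in optimal control, and menu design in nonlinear pricing, both require replacing a convex function by a maximum of few affine functions [1], [8]. A natural way to choose the slopes is to cluster the gradients of the function. The main theorem of [1] supports this choice. In the notation of Section II, it states that
$$c\,e_{n,2}^{3}\le P_n\le C\,e_{n,1}^{1/2}.\tag{1}$$

These bounds leave a wide gap. For a smooth strongly convex function, $e_{n,p}\asymp n^{-1/d}$ and $P_n\asymp n^{-2/d}$, whereas (1) only places $P_n$ between $n^{-3/d}$ and $n^{-1/(2d)}$. Remark 4 of [1] observes that the stability estimate behind (1) does not connect the two classical rates.

### B. Contribution

Theorem 1 replaces (1) by
$$c\,L_n(e_{n,2})\le P_n\le C\,U_n(e_{n,1}),$$
where
$$L_n(\varepsilon)=\max\Big\{\varepsilon^3,\ n^{-2/d}\big(n^{1/d}\varepsilon\big)^{3+2/d}\Big\},$$
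$$U_n(\varepsilon)=\min\bigg\{\varepsilon^{\frac{d+1}{2d}},\ \Big(\frac{\varepsilon^{(d+1)/2}}{n^{1+4/d}}\Big)^{\frac1{d+2}},\ \Big(\frac{\varepsilon}{n^{1+4/d}}\Big)^{\frac2{d+5}}\bigg\}.$$

Theorem 2 compares the budgets $n$ and $n+m$. Theorem 3 shows that the two theorems together are optimal up to constants, for every $n$ above a fixed threshold, every $0\le m\le n$, and every order of magnitude of the error.

The main step is Proposition 1. It converts a quantizer with $W_1$ error $e$, together with $m$ random slopes, into a polyhedral minorant with $L_{d+1}$ error at most $C(e/(m+1))^{2/(d+1)}$.

### C. Related work

Inequality (1) rests on the stability estimates of Delalande and Mérigot [2]. Brenier potentials have since been shown to be Lipschitz in $W_2$ for uniform sources on convex bodies [4], and for log-concave sources on convex bodies [3, Theorem 1.4]. In the argument of [1], this gives $P_n\le Ce_{n,2}$, and hence the rate $n^{-1/d}$. Lemma 1 below contains that bound. Our approximants are built directly and do not solve a Monge–Ampère equation with prescribed masses, so we make no claim about the stability of potentials.

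The worst-case rate $n^{-2/d}$ goes back to Dudley [5] and to Bronshtein and Ivanov [6]. One of our two sampling measures is the functional version of their "point plus normal" parametrization. Combining two samplings through a Mahler volume bound is an idea of Arya, da Fonseca and Mount [7], who obtained bounds in terms of surface area. Gaubert, McEneaney and Qu [8] formulated pruning as facility location for a Bregman distance. Maragos and Theodosis [9] chose slopes by clustering gradients.

Our Lemma 2 is a known real version of an inequality of Błocki [10]; see Le [11, Theorem 1.7]. Lemma 3 is an $L_{4/3}$ variant of the reverse Poincaré inequality of [2], proved by the same reduction to chords. The exponent in that inequality, which produces the cube in (1), is shown to be sharp in [2]. Increments of quantization errors, which appear in Proposition 2, are studied in [13].

Section II collects the tools. Section III proves the bounds, Section IV proves their optimality, and Section V gives two applications.

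## II. Preliminaries

### A. Notation

As in [1], $X,Q\subset\mathbb R^d$ are compact convex sets, and $\rho$ is a probability measure on $X$ whose density lies between two positive constants. We use the following conventions.

- Positive constants $c,C$ depend only on $d,X,Q,\rho$ and may change from line to line.
- $\|\cdot\|_r$ is the norm of $L_r(\rho)$, $|E|$ is the volume of $E$, and $\Gamma=[-1,1]^d$.
- $R=\operatorname{diam}X$, $t_0=R\operatorname{diam}Q$, and $r_0$ is the inradius of $X$.
- $f_S(q)=\operatorname{dist}(q,S)$.

A convex function $u:\mathbb R^d\to\mathbb R$ is *admissible* if $\nabla u\in Q$ a.e. on $X$. Equivalently, $\mu=\mathrm{MA}_\rho(u^*)=(\nabla u)_\#\rho$ is a probability measure on $Q$, as required in [1].

Let $P_n$ be the minimum of $\|u-v\|_2$ over maxima $v$ of $n$ affine functions with slopes in $Q$. A minimizer automatically has the same mean as $u$, so $P_n=\operatorname{val}\mathcal P_n(u)$ in the notation of [1]. Let
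$$e_{n,p}=\operatorname{val}\mathcal Q_n^p(\mu)=\min_{\#\operatorname{supp}\nu\le n}W_p(\mu,\nu)=\min_{\#S\le n}\|f_S(\nabla u)\|_p .$$
For the last equality see [12]. By projection, requiring $S\subset Q$ does not change the minimum. A grid gives $e_{n,p}\le Cn^{-1/d}$.

### B. Supporting affine functions

For admissible $u$, $x\in X$, $q\in\mathbb R^d$ and finite $S\subset\mathbb R^d$, set
$$w(q)=\max_{y\in X}\big(\langle q,y\rangle-u(y)\big),\qquad \ell_q(x)=\langle q,x\rangle-w(q),$$
$$D(x,q)=u(x)-\ell_q(x)\ge0,\qquad g_S(x)=\min_{q\in S}D(x,q).$$
Thus $g_S$ is the error of the minorant $\max_{q\in S}\ell_q$.

**Lemma 1.**

(a) We have $g_S\le R\,f_S(\nabla u)$ a.e. on $X$, and $D\le t_0$ on $X\times Q$.

(b) Every $\ell_q$ is dominated on $X$ by some $\ell_{q'}$ with $q'\in Q$. Hence $P_{\#S}\le\|g_S\|_2$.

(c) If $u$ is a maximum of finitely many affine functions, every $\ell_q$ is dominated on $X$ by the maximum of at most $d+2$ of them.

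*Proof.* The function $D(x,q)=\max_{y\in X}[u(x)-u(y)+\langle q,y-x\rangle]$ is $R$-Lipschitz in $q$ and vanishes at $q=\nabla u(x)$. Together with continuity in $x$, this gives (a), and also $\max_{q'\in Q}\ell_{q'}=u\ge\ell_q$ on $X$.

The difference $\ell_{q'}(x)-\ell_q(x)$ is concave in $q'$ and affine in $x$, so the minimax theorem gives (b). In (c), the same theorem gives a convex combination of the pieces that dominates $\ell_q$ on $X$. Apply Carathéodory's theorem in $\mathbb R^{d+1}$. ∎

### C. Monge–Ampère measure and gradient estimates

For a finite convex function $\omega$, let $\mathrm{MA}(\omega)(E)=|\partial\omega(E)|$. These measures converge weakly under locally uniform convergence of the functions [14]. We have $\partial w(q)\subset X$, and for a.e. $y\in X$ the relation $y\in\partial w(q)$ means $q=\nabla u(y)$. Therefore
$$\mu\ge c\,\mathrm{MA}(w).\tag{2}$$

We use three classical facts.

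**(F1)** Let $K$ be a convex body with $0$ in its interior, $K^\circ$ its polar, and $K_s=K\cap(-K)$. Then $|K_s|\,|K^\circ|\ge c_d$. Indeed, $K_s^\circ\subset K^\circ-K^\circ$, so $|K_s^\circ|\le4^d|K^\circ|$ by the Rogers–Shephard inequality, while John's theorem bounds $|K_s||K_s^\circ|$ from below [15].

**(F2)** If $H$ is convex on $\Gamma$, then $|\nabla H|\le C_d\|H\|_{L_2(\Gamma)}$ a.e. on $\frac12\Gamma$ [16, §6.3].

**(F3)** On $(0,1)$, the Gagliardo–Nirenberg inequality [17] gives
$$\|h'\|_{L_{4/3}}^2\le C\|h\|_{L_2}\big(\|h''\|_{L_1}+\|h\|_{L_2}\big).$$
By mollification, this also holds when $h''$ is a finite measure.

**Lemma 2** ([10], [11]). Let $\omega:\mathbb R^d\to[0,\infty)$ be convex with $\omega(0)=0$. Suppose $t>0$ and $K=\{\omega\le t\}$ is bounded, with gauge $\gamma$. Then
$$t^d|K^\circ|\le d!\int_K(1-\gamma)\,d\mathrm{MA}(\omega).$$

*Proof.* We recall the argument. Let $\eta$ be a smooth even probability density supported in $B(0,\epsilon)$. Put $b=1+\epsilon\operatorname{Lip}\gamma$, $F=\omega*\eta$ and $G=\gamma*\eta-b$. Since $F\ge\omega$, the set $\Omega=\{F<t\}$ lies in $K$, and $-b\le G\le0$ on $\Omega$.

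Let $\mathcal D_i$ be the mixed discriminant of $i$ copies of $\nabla^2G$ and $d-i$ copies of $\nabla^2F$. For $i<d$, replacing one copy of $\nabla^2F$ by a symmetric matrix $H$ defines a linear form $\operatorname{tr}(A_iH)$, with $A_i$ symmetric positive semidefinite. The field $A_i$ is divergence-free, being a multiple of a coefficient of the polynomial $s\mapsto\operatorname{cof}\nabla^2(F+sG)$.

Let $\chi$ be smooth, convex, nonincreasing, and zero on $[t,\infty)$. Two integrations by parts give
$$\int\chi(F)\mathcal D_{i+1}=\int G\big[\chi'(F)\mathcal D_i+\chi''(F)\langle A_i\nabla F,\nabla F\rangle\big]\le\int G\chi'(F)\mathcal D_i .$$
Approximating $(t-\cdot)_+^{i+1}$ by one-sided mollification, we obtain
$$\int_\Omega(t-F)^{i+1}\mathcal D_{i+1}\le(i+1)\int_\Omega(-G)(t-F)^i\mathcal D_i .$$
Chaining these inequalities yields
$$\int(t-F)_+^d\det\nabla^2G\le d!\,b^{d-1}\int(-G)_+\det\nabla^2F.$$
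As $\epsilon\to0$, the weights $(t-F)_+^d$ and $(-G)_+$ converge uniformly, with supports in a fixed compact set. Pass to the limit and use $\mathrm{MA}(\gamma)(\{0\})=|K^\circ|$. ∎

**Lemma 3.** If $u$ and $v$ are admissible, then $\|\nabla u-\nabla v\|_{4/3}^2\le C\|u-v\|_2$.

*Proof.* Restrict $h=u-v$ to a chord $I$ of $X$, identified with $[0,l]$. Both functions are convex and $C$-Lipschitz there, so $|h'|$ and the total variation of $h'$ are at most $C$. The function $\tilde h(s)=h(ls)/l$ satisfies the same bounds on $(0,1)$.

Apply (F3) to $\tilde h$ minus its mean, whose $L_2$ norm is at most $\min\{C,\|\tilde h\|_{L_2}\}$. Scaling back gives
$$\int_I|h'|^{4/3}\le C\Big(\int_Ih^2\Big)^{1/3},$$
with $C$ independent of $l$. Integrate over the chords parallel to each axis and apply Hölder's inequality. ∎

## III. Sharp Duality between Approximation and Quantization

### A. Comparison of the two optimal values

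**Theorem 1.** For every admissible $u$ and every $n\ge1$,
$$c\,L_n(e_{n,2})\le P_n\le C\,U_n(e_{n,1}).$$

The left inequality is equivalent to $e_{n,2}\le CV_n(P_n)$, where
$$V_n(\varepsilon)=L_n^{-1}(\varepsilon)=\min\Big\{\varepsilon^{1/3},\ \big(\varepsilon^dn^{-1-2/d}\big)^{\frac1{3d+2}}\Big\}.$$

We will deduce Theorem 1 from a comparison with unequal budgets. For $M>0$, define
$$\Phi(\varepsilon,M)=\min\Big\{\varepsilon^{\frac{d+1}{2d}}M^{-\frac1d},\ (\varepsilon/M)^{\frac2{d+1}}\Big\},\qquad\Psi(\varepsilon,M)=\varepsilon^{\frac13}M^{-\frac1{3d}}.$$

**Theorem 2.** For every admissible $u$ and all integers $n\ge1$ and $m\ge0$,
$$P_{n+m}\le C\,\Phi(e_{n,1},m+1),\qquad e_{n+m,2}\le C\,\Psi(P_n,m+1).$$

### B. Approximation algorithm: adding random slopes to a quantizer

Let $J=(\mathrm{Id}+\partial w)^{-1}$ be the proximal map of $w$. It is single-valued and continuous on $\mathbb R^d$. Fix a ball $Z$ containing $Q+X+B(0,R+t_0/r_0)$.

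> **Algorithm 1.** The input is an integer $m\ge0$ and a finite set $S\subset Q$ with $e=\int f_S\,d\mu>0$.
>
> 1. Let $\sigma_1=f_S\,\mu/e$.
> 2. Let $\sigma_2$ be the image under $J$ of the uniform probability on $Z$.
> 3. Draw a set $T$ of $m$ independent samples from $\sigma=(\sigma_1+\sigma_2)/2$.
> 4. Return $\max_{q\in S\cup T}\ell_q$.

If $e=0$, then $g_S=0$ by Lemma 1(a), and no sampling is needed.

**Proposition 1.** For a.e. $x\in X$,
$$\mathbb E\big[g_{S\cup T}(x)^{d+1}\big]\le \frac{C\,e\,f_S(\nabla u(x))}{(m+1)^2}.$$
In particular, $\mathbb E\|g_{S\cup T}\|_{d+1}^{d+1}\le Ce^2/(m+1)^2$.

*Proof.* Fix an interior point $x$ of $X$ where $q_0=\nabla u(x)$ exists and belongs to $Q$. We may assume $g_S(x)>0$. Fix $0<t<g_S(x)$, so that $t\le t_0$. Set
$$\omega(\xi)=D(x,q_0+\xi)=\max_{y\in X}\big[\langle\xi,y-x\rangle-D(y,q_0)\big],\qquad K=\{\omega\le t\}.$$
The set $q_0+K$ consists of the slopes whose error at $x$ is at most $t$. It does not meet $S$. We bound its $\sigma$-measure from below.

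*Step 1: the geometry of $K$.* We have $\omega\ge0$, $\omega(0)=0$ and
$$\omega(\xi)\ge\max_{y\in X}\langle\xi,y-x\rangle-t_0 .$$
Thus $K$ is a convex body with $0$ in its interior. Let $\gamma$ be its gauge. Adding the inequalities for $\xi$ and $-\xi$ shows that $|\xi|\le2t_0/r_0$ on $K_s$.

The conjugate $\omega^*$ is nonnegative, and it is finite only on $X-x$. Let $s\in tK^\circ$. Then $\langle s,\xi\rangle\le t$ for $\xi\in K$. For $\xi\notin K$, convexity gives $\langle s,\xi\rangle\le t\gamma(\xi)\le\omega(\xi)$. Hence
$$\omega^*(s)\le t\quad\text{and}\quad|s|\le R\qquad(s\in tK^\circ).\tag{3}$$

Let $r$ be the largest radius with $B(0,r)\subset K$. There is a unit vector $\nu$ such that $\langle\xi,\nu\rangle\le r$ on $K$.

*Step 2: the measure $\sigma_1$.* For $\xi\in K$ we have $\xi+(1-\gamma(\xi))K\subset K$. Since $q_0+K$ avoids $S$,
$$f_S(q_0+\xi)\ge r\,(1-\gamma(\xi)).$$
In particular, $r\le f_S(q_0)$. The measure $\mathrm{MA}(\omega)$ is the translate of $\mathrm{MA}(w)$ by $-q_0$. So (2) and Lemma 2 give
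$$\sigma_1(q_0+K)\ge c\,r\,t^d|K^\circ|/e.\tag{4}$$

*Step 3: the measure $\sigma_2$.* Let $\xi\in K_s$, $s\in tK^\circ$ and $z=q_0+x+(\xi+s)/4$. By Step 1, $z\in Z$. We claim that $J(z)\in q_0+K$.

Write $J(z)=q_0+a$ and $z-J(z)=x+b$. Then $b\in\partial\omega(a)$ and $a-\xi/4=s/4-b$. In particular, $\langle a-\xi/4,\,s/4-b\rangle\ge0$. Expand this inequality, then use Young's inequality, (3) and $\pm\xi\in K$:
$$\langle a,b\rangle\le\tfrac14\langle a,s\rangle+\tfrac14\langle\xi,b\rangle-\tfrac1{16}\langle\xi,s\rangle\le\tfrac14\big(\omega(a)+\omega^*(b)\big)+\tfrac9{16}t.$$
Since $\omega(a)+\omega^*(b)=\langle a,b\rangle$, we get $\omega(a)\le\langle a,b\rangle\le3t/4$. This proves the claim.

The set $tK^\circ$ contains the segment $[0,t\nu/r]$. The body $K_s$ lies in the slab $|\langle\xi,\nu\rangle|\le r$, so its projection on $\nu^\perp$ has $(d-1)$-dimensional volume at least $|K_s|/(2r)$. Therefore
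$$\sigma_2(q_0+K)\ge\frac{|K_s+tK^\circ|}{4^d|Z|}\ge c\,\frac{t\,|K_s|}{r^2}.\tag{5}$$

*Step 4: conclusion.* Multiply (4) by (5), and use (F1) and $r\le f_S(q_0)$. The arithmetic–geometric mean inequality gives
$$\sigma(q_0+K)\ge(t/\tau)^{(d+1)/2},\qquad\text{where }\tau^{d+1}=C\,e\,f_S(q_0).$$
This holds for all $t<g_S(x)$, and $\sigma$ is a probability, so $g_S(x)\le\tau$.

The event $g_{S\cup T}(x)>t$ requires that $t<g_S(x)$ and that all $m$ samples miss $q_0+K$. Hence
$$\mathbb E\big[g_{S\cup T}(x)^{d+1}\big]\le\int_0^\tau(d+1)t^d\Big(1-(t/\tau)^{\frac{d+1}2}\Big)^m dt=\frac{2\tau^{d+1}}{(m+1)(m+2)}.$$
Integrating against $\rho$ gives the last assertion. ∎

*Proof of Theorem 2.* Put $M=m+1$, and let $S\subset Q$ be optimal for $e=e_{n,1}$. By Proposition 1 and Lemma 1(a), some outcome $g=g_{S\cup T}$ satisfies
$$\int g^{d+1}d\rho\le Ce^2/M^2,\qquad\int g\,d\rho\le Re.$$
Thus $\|g\|_2\le\|g\|_{d+1}\le C(e/M)^{2/(d+1)}$. Hölder's inequality also gives
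$$\int g^2d\rho\le\Big(\int g\,d\rho\Big)^{\frac{d-1}d}\Big(\int g^{d+1}d\rho\Big)^{\frac1d}\le Ce^{\frac{d+1}d}M^{-\frac2d}.$$
Therefore
$$\|g_{S\cup T}\|_2\le C\,\Phi(e_{n,1},m+1),\tag{6}$$
and Lemma 1(b) proves the first inequality.

For the second, let $v$ be optimal for $P_n$. Add at most $m$ grid points to its set of slopes, obtaining a set $S'$ with $f_{S'}\le CM^{-1/d}$ on $Q$. We also have $f_{S'}(\nabla u)\le|\nabla u-\nabla v|$ a.e. By Lemma 3,
$$e_{n+m,2}^2\le CM^{-\frac2{3d}}\int|\nabla u-\nabla v|^{4/3}d\rho\le CM^{-\frac2{3d}}P_n^{2/3}.\qquad∎$$

Apply (6) with $n=\lceil N/2\rceil$ and $m=\lfloor N/2\rfloor$, and use $e_{n,1}\le Cn^{-1/d}$. This recovers the classical bound
$$P_N\le\inf_{\#S\le N}\|g_S\|_2\le CN^{-2/d}\qquad(N\ge1).\tag{7}$$

### C. Returning to the original budget

**Proposition 2.** For $0\le m\le n$,
$$P_n\le P_{n+m}+C\sqrt{m\,n^{-1-4/d}},\qquad e_{n,2}\le e_{n+m,2}+C\sqrt{m\,n^{-1-2/d}}.$$

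*Proof.* Assume $m\ge1$. Let $v=\max_{i\le n+m}v_i$ be optimal for $P_{n+m}$, with $v_i$ affine, and write $v_I=\max_{i\in I}v_i$. There is a nonempty set $I$ of at most $\lceil n/2\rceil$ indices with
$$\|v-v_I\|_2\le Cn^{-2/d}.$$
If $n<2d+4$, one piece that is active somewhere on $X$ suffices. Otherwise, apply (7) to the admissible function $v$ with $N=\lfloor n/(2d+4)\rfloor$, and then use Lemma 1(c).

Partition $X$ into Borel cells $X_i$, possibly empty, on which $v=v_i$. At least $\max\{m,n/2\}$ indices lie outside $I$. Among them, delete the $m$ with the smallest values of $\int_{X_i}(v-v_I)^2d\rho$. The resulting function $v'$ has $n$ pieces and satisfies $v_I\le v'\le v$. It equals $v$ outside the deleted cells. Hence
$$\|v-v'\|_2^2\le\frac{2m}n\|v-v_I\|_2^2,$$
which proves the first inequality.

For the second, take an optimal measure with $n+m$ atoms, allowing zero masses. Partition $Q$ into at most $\lceil n/2\rceil$ sets of diameter at most $Cn^{-1/d}$, and mark one atom in each set that contains any. The $m$ lightest unmarked atoms have total mass at most $2m/n$. Move each of them to the marked atom of its set, and use the triangle inequality for $W_2$. ∎

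It remains to choose $m$. We treat the two directions together, with the following notation.

| Case | Range | $\Theta(M)$ | $\beta$ |
|---|---|---|---|
| (i) | $0<\varepsilon\le n^{-1/d}$ | $\Phi(\varepsilon,M)$ | $n^{-1-4/d}$ |
| (ii) | $0<\varepsilon\le n^{-2/d}$ | $\Psi(\varepsilon,M)$ | $n^{-1-2/d}$ |

The function $\Theta$ decreases continuously from $\infty$ to $0$, and $\Theta(n)\le\sqrt{\beta n}$. So there is a unique $M_0\in(0,n]$ with $\Theta(M_0)=\sqrt{\beta M_0}$. Put $M_*=\max\{1,M_0\}$.

A power $AM^{-b}$ meets $\sqrt{\beta M}$ at height $(A\beta^b)^{1/(1+2b)}$. Applying this to each term of $\Theta$ gives
$$\Theta(M_*)=\min\{\Theta(1),\Theta(M_0)\}=\begin{cases}U_n(\varepsilon)&\text{in case (i)},\\ V_n(\varepsilon)&\text{in case (ii)}.\end{cases}\tag{8}$$
Here we used $\Phi(\varepsilon,1)=\varepsilon^{(d+1)/(2d)}$ for $\varepsilon\le1$.

*Proof of Theorem 1.* For the upper bound, use case (i) with $\varepsilon=\min\{e_{n,1},n^{-1/d}\}$, so that $\varepsilon\le e_{n,1}\le C\varepsilon$. If $\varepsilon=0$, Theorem 2 with $m=0$ suffices. Otherwise take $m=\lceil M_*\rceil-1$. Then $m\le n$ and $m+1\ge M_*$. Moreover $\sqrt{\beta m}\le\Theta(M_*)$, because either $m=0$ or $m<M_0=M_*$. Proposition 2, Theorem 2 and (8) give
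$$P_n\le C\Theta(m+1)+C\sqrt{\beta m}\le C\Theta(M_*)\le CU_n(e_{n,1}).$$

For the lower bound, use case (ii) with $\varepsilon=\min\{P_n,n^{-2/d}\}$. By (7), $\varepsilon\le P_n\le C\varepsilon$. The same choice of $m$ gives $e_{n,2}\le C\Theta(M_*)\le CV_n(P_n)$. ∎

**Remark 1.** Lemma 1, Theorem 1 and $e_{n,1}\le e_{n,2}$ give
$$P_n\le C\min\Big\{e_{n,2},\ \big(e_{n,2}\,n^{-1-4/d}\big)^{\frac2{d+5}}\Big\}.$$
This strengthens the bound obtained from [3], [4].

## IV. Optimality of the Bounds

The errors are nonincreasing in the budget. Theorems 1 and 2 therefore bound $P_{n+m}$ and $e_{n+m,2}$ from above by constant multiples of the two minima below.

**Theorem 3.** Suppose $Q$ has nonempty interior. There is $n_0$, depending only on $d,X,Q,\rho$, such that the following hold for all $n\ge n_0$ and $0\le m\le n$.

(i) For every $0<\varepsilon\le n^{-1/d}$, some admissible $u$ satisfies
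$$e_{n,1}\le\varepsilon,\qquad P_{n+m}\ge c\min\{U_n(\varepsilon),\Phi(\varepsilon,m+1)\}.$$

(ii) For every $0<\varepsilon\le n^{-2/d}$, some admissible $u$ satisfies
$$P_n\le\varepsilon,\qquad e_{n+m,2}\ge c\min\{V_n(\varepsilon),\Psi(\varepsilon,m+1)\}.$$

Up to constants, these ranges of $\varepsilon$ cover all possible errors. For $m=0$, the minima equal $U_n(\varepsilon)$ and $V_n(\varepsilon)$. Letting $\varepsilon\to0$ shows that the exponents $(d+1)/(2d)$ and $3$ cannot be improved, even with constants depending on $n$.

After translating and dilating $x$, and adding a linear function to $u$, we may assume that $[-1,4]^d\subset X$ and $0\in\operatorname{int}Q$. We will construct functions with gradients bounded by a constant on $X$, and with $C\varepsilon$ in place of $\varepsilon$. The lower bounds will hold against arbitrary slopes or atoms. Multiplication by a small constant then gives the theorem.

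### A. Two extremal families

**Lemma 4.** There is a constant $C_0\ge1$, and for each $\Lambda\ge1$ a constant $c_\Lambda>0$, such that the following hold for every real $N\ge1$. In both statements, $u_0$ is convex and $|u_0|+|\nabla u_0|\le C_0$ a.e. on $X$.

(i) If $0<\varepsilon\le N^{-1/d}$, there are $u_0$ and a set $S_0$ of at most $C_0N$ points with $\|f_{S_0}(\nabla u_0)\|_1\le C_0\varepsilon$. For every $\Lambda$, every polyhedral convex $v$ with at most $\Lambda N$ slopes of norm $\le C_0$ satisfies
$$\|u_0-v\|_{L_2(\Gamma)}\ge c_\Lambda\Phi(\varepsilon,N).$$

(ii) If $0<\varepsilon\le N^{-2/d}$, there are $u_0$ and a maximum $v_0$ of at most $C_0N$ affine functions, with slopes bounded by $C_0$, such that $\|u_0-v_0\|_2\le C_0\varepsilon$. For every $\Lambda$, every finite $S$ with at most $\Lambda N$ points of norm $\le C_0$ satisfies
$$\|f_S(\nabla u_0)\|_{L_2(\Gamma)}\ge c_\Lambda\Psi(\varepsilon,N).$$

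*Proof.* Let $\varphi$ be the piecewise linear interpolant of $s^2$ at the integers, and let $\psi(s)=\max_{a\in\mathbb Z}(2as-a^2)$. Then
$$\varphi(s)-\psi(s)=\operatorname{dist}(s,\mathbb Z),\qquad0\le\varphi(s)-s^2\le\tfrac14,\qquad|\psi'(s)-2s|\le1\ \text{a.e.}$$

*(i) Construction.* Take real parameters $1\le j\le k$ with $k^{d-1}j=N$, and $0<\theta\le1/2$. Put $\delta=\theta/k^2$ and $u_0=\max\{A,B\}$, where
$$A(x)=k^{-2}\sum_{i<d}\varphi(kx_i)+\delta\varphi(jx_d),\qquad B(x)=k^{-2}\sum_{i<d}\psi(kx_i)+\delta(jx_d)^2+d\delta .$$
Since $\delta j^2\le1$, the function $u_0$ and its gradient are uniformly bounded on $X$. Consider the unions of tubes
$$\mathcal T_\alpha=\{x:\operatorname{dist}(kx_i,\mathbb Z)\le\alpha\text{ for all }i<d\}.$$
The properties of $\varphi$ and $\psi$ give $\mathcal T_\theta\subset\{B\ge A\}\subset\mathcal T_{d\theta}$.

Let $\tilde B$ be obtained from $B$ by replacing $(jx_d)^2$ with $\psi(jx_d)$. Let $S_0$ consist of the slopes of $A$ and $\tilde B$ on $X$. Then $\#S_0\le CN$. Since $|\nabla B-\nabla\tilde B|\le\delta j$ a.e. and $|\mathcal T_{d\theta}\cap X|\le C\theta^{d-1}$,
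$$\|f_{S_0}(\nabla u_0)\|_1\le C\delta j\,\theta^{d-1}.\tag{9}$$

*Lower bound.* Consider the indices $a\in\mathbb Z^d$ with $|a_i|\le k/2$ for $i<d$ and $|a_d|\le j/2$. There are at least $2^{-d}N$ of them. Each defines a box, parametrized by $y\in\Gamma$ through
$$x_i=(a_i+\theta y_i)/k\quad(i<d),\qquad x_d=(a_d+y_d/2)/j.$$
These boxes have disjoint interiors and lie in $\Gamma\cap\mathcal T_\theta$. On box $a$ we have $u_0=b_a(x)+\delta y_d^2/4$, with $b_a$ affine. The convex function $H_a(y)=(v-b_a)(x)/\delta$ has gradient
$$\nabla H_a=\Big(k\,\partial_1v-2a_1,\ \dots,\ k\,\partial_{d-1}v-2a_{d-1},\ \frac{\partial_dv}{2j\delta}-a_d\Big).\tag{10}$$

Put $E_a=\int_\Gamma(H_a-y_d^2/4)^2dy$. Let $N_a$ be the number of slopes that $H_a$ takes on subsets of $\frac12\Gamma$ of positive measure. On each unit segment of $\frac12\Gamma$ parallel to the last axis, $H_a$ is affine on an interval of length at least $1/N_a$. Hence $E_a\ge cN_a^{-5}$.

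If $E_a\le1$, then (F2) gives $|\nabla H_a|\le C_d$ a.e. on $\frac12\Gamma$. By (10), each of the $N_a$ corresponding slopes of $v$ has norm at most $C_0$, if $C_0$ is large enough. Also by (10), such a slope determines $a$ up to a bounded number of choices. Therefore
$$\sum_{a:\,E_a\le1}N_a\le C\Lambda N.$$
It follows that at least half of the indices satisfy $E_a>1$ or $N_a\le C\Lambda$. For each of these, $E_a\ge c_\Lambda$. Changing variables gives
$$\|u_0-v\|_{L_2(\Gamma)}^2\ge\frac{\delta^2\theta^{d-1}}{2N}\sum_aE_a\ge c_\Lambda\,\delta^2\theta^{d-1}.\tag{11}$$

*Choice of parameters.* If $N^2\varepsilon^{d-1}<1$, which forces $d\ge2$, take
$$j=1,\qquad k=N^{1/(d-1)},\qquad\theta=\tfrac12(\varepsilon k^2)^{1/d}\le\tfrac12.$$
Then $\delta\theta^{(d-1)/2}=c\,\varepsilon^{(d+1)/(2d)}N^{-1/d}$.

Otherwise, take
$$\theta=\tfrac12,\qquad k=(N/\varepsilon)^{1/(d+1)},\qquad j=\varepsilon k^2.$$
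Here $j^{d+1}=N^2\varepsilon^{d-1}\ge1$ and $(j/k)^{d+1}=N\varepsilon^d\le1$, as required. Moreover $\delta\theta^{(d-1)/2}=c\,(\varepsilon/N)^{2/(d+1)}$.

In both cases $\delta j\theta^{d-1}\le\varepsilon$, so (9) and (11) prove (i).

*(ii)* Take $k=\lfloor N^{1/d}\rfloor$ and $\theta=\frac14(\varepsilon k^2)^{2/3}\le\frac14$. Let $\varphi_\theta(s)$ be the mean of $\varphi$ over $[s-\theta,s+\theta]$, and put
$$u_0(x)=k^{-2}\sum_{i\le d}\varphi_\theta(kx_i),\qquad v_0(x)=k^{-2}\sum_{i\le d}\varphi(kx_i).$$
Keep only the pieces of $v_0$ that are active on $X$. There are at most $CN$ of them, and their slopes are bounded. The difference $\varphi_\theta-\varphi$ lies in $[0,\theta/2]$ and vanishes when $\operatorname{dist}(s,\mathbb Z)\ge\theta$. Hence $\|u_0-v_0\|_2\le Ck^{-2}\theta^{3/2}\le C\varepsilon$.

The image of Lebesgue measure on $[0,1]$ under $s\mapsto\varphi_\theta'(ks)/k$ has two parts. One is $\theta$ times Lebesgue measure on $[0,2]$. The other consists of atoms of mass $(1-2\theta)/k$ at the points $(2a+1)/k$, $0\le a<k$. So the image of Lebesgue measure on $[0,1]^d$ under $\nabla u_0$ has linear density at least $\theta(2k)^{1-d}$ on $k^{d-1}$ parallel segments in $[0,2]^d$. These segments have length $2$ and are at least $2/k$ apart.

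If $C_0\ge2\sqrt d+1$, at most $\Lambda N\le\Lambda(2k)^d$ points of $S$ lie within distance $1$ of the segments. Balls of radius $2^{-d-1}/(\Lambda k)$ around these points cover at most half of the total length. Therefore
$$\|f_S(\nabla u_0)\|_{L_2(\Gamma)}^2\ge c_\Lambda\theta k^{-2}\ge c_\Lambda\varepsilon^{2/3}N^{-2/(3d)}.\qquad∎$$

### B. Prescribing the budget

We now add affine pieces that use up all but $O(N)$ of the budget of any good competitor.

*Proof of Theorem 3.* We treat both cases together, with $\Theta$, $\beta$ and $M_*$ as in Section III-C. Put $M=\max\{M_*,m\}\in[1,n]$. By (8), it suffices to obtain an error of at least $c\,\Theta(M)$. Since $M\ge M_0$,
$$\Theta(M)\le\sqrt{\beta M}.\tag{12}$$

Set $n_0=2C_0$ and $N=\max\{1,M/(2C_0)\}$. Then $N\le M\le2C_0N$ and $C_0N\le n/2$. Take $u_0$ from the corresponding part of Lemma 4.

Divide $[3,4]^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes of side $2h$, so that $\frac14n^{-1/d}\le h\le\frac12$. Choose a set $Y$ of $n-\lfloor C_0N\rfloor$ of their centers. With $\lambda=C_0+d+1$, define
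$$u_1(x)=\lambda(x_1-2)+\max_{z\in Y}\big(|x|^2-|x-z|^2\big),\qquad u=\max\{u_0,u_1\}.$$
We have $u_1\le d-\lambda$ on $\Gamma$ and $u_1\ge\lambda$ on $[3,4]^d$. Thus $u=u_0$ on $\Gamma$. On the cube centered at $z\in Y$, the function $u$ is affine with slope $s_z=(\lambda,0,\dots,0)+2z$. These slopes have norm greater than $C_0+1$ and are at least $4h$ apart.

In case (i), the set $S_0\cup\{s_z:z\in Y\}$ has at most $n$ points, and it shows that $e_{n,1}\le C\varepsilon$. In case (ii), the function $\max\{v_0,u_1\}$ has at most $n$ pieces, and it shows that $P_n\le C\varepsilon$.

Now consider a competitor with budget $n+m$. In case (i), it is a polyhedral function $v$ with slope set $S$, and its error is $\|u-v\|_2$. In case (ii), it is a set $S$, and its error is $\|f_S(\nabla u)\|_2$. By (12), we may assume that the squared error is at most $\beta M$.

Call $z\in Y$ *missed* if $f_S(s_z)>h$. The cube of a missed center contributes at least $c\beta$ to the squared error. In case (ii), its contribution is at least $ch^{d+2}$. In case (i), the convex function $y\mapsto(v-u)(z+hy)$ on $\Gamma$ has gradient of norm greater than $h^2$ a.e., so (F2) gives a contribution of at least $ch^{d+4}$.

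Hence at most $CM$ centers are missed. Each remaining center has its own point of $S$ within distance $h$ of $s_z$, and that point has norm greater than $C_0$. The number of points of $S$ of norm at most $C_0$ is therefore at most
$$n+m-(\#Y-CM)\le m+C_0N+CM\le\Lambda N$$
for a constant $\Lambda$. By Lemma 4, the error is at least $c\,\Theta(N)\ge c\,\Theta(M)$. ∎

## V. Applications

### A. Transfer of convergence rates

**Corollary 1.** For every admissible $u$ and every $n\ge1$,
$$c\,\big(n^{1/d}e_{n,1}\big)^2\le n^{2/d}P_n\le C\,\big(n^{1/d}e_{n,1}\big)^{\frac2{d+5}}.$$
In particular, $P_n\asymp n^{-2/d}$ if and only if $e_{n,1}\asymp n^{-1/d}$. Likewise, $P_n=o(n^{-2/d})$ if and only if $e_{n,1}=o(n^{-1/d})$.

*Proof.* The right inequality comes from the third term of $U_n$. For the left one, let $v$ be optimal for $P_n$. Lemma 3 gives $e_{n,1}\le\|\nabla u-\nabla v\|_{4/3}\le CP_n^{1/2}$. ∎

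At the level of orders of convergence, this supplies the link that [1, Remark 4] found missing. It requires no smoothness of $u$.

### B. Pruning a polyhedral function

**Corollary 2.** Let $u$ be an admissible maximum of finitely many affine functions. For all $n\ge1$ and $m\ge0$, one can retain at most $(d+2)(n+m)$ of these functions with an $L_2(\rho)$ error of at most $C\,\Phi(e_{n,1},m+1)$.

*Proof.* Apply Lemma 1(c) to each slope of the set $S\cup T$ in (6). ∎

The constant does not depend on the original number of pieces.

## VI. Conclusion

The functions $L_n$ and $U_n$ give the optimal form of the two inequalities of [1], up to constants, for every budget $n\ge n_0$. Together with $\Phi$ and $\Psi$, they also give the optimal comparison of the budgets $n$ and $n+m$ for $m\le n$. Theorem 2 remains valid for $m>n$, but we do not claim that it is optimal when $m/n$ is large. We have not optimized the dependence of the constants on the dimension.
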